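# The Number of Features Needed by Distributionally Robust Approximate Dynamic Programming

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributionally robust approximate dynamic programming (DRADP) maximizes a lower bound on the return from a given initial distribution. This paper asks how many features it needs when they are chosen before the task, and answers the question for navigation in undirected graphs. Every graph on $n$ states has $(\log\log n/\epsilon)^{O(\log\log n)}$ features with which DRADP is within a factor $1+\epsilon$ of optimal for every start and goal. The count does not depend on the discount factor or on the length of the path. For a wide range of $\epsilon$ it is optimal, up to the constant in the exponent, among all methods that return greedy policies. By contrast, approximating the optimal value functions, or serving all initial states at once, can require $\Omega(n)$ features.

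## 1 Introduction

The features used in approximate dynamic programming are often built once from the dynamics of a Markov decision process (MDP) and then reused for many rewards. Examples include proto-value functions (Mahadevan and Maggioni, 2007), forward–backward representations (Touati and Ollivier, 2021), and Hilbert representations (Park et al., 2024). These methods approximate values or distances throughout the state space. In the worst case, uniform approximation takes a number of features linear in the number of states.

DRADP (Petrik, 2012) asks less of its features. It needs a representable function that certifies a high return from the given initial distribution. This function must satisfy a Bellman inequality everywhere, but it may be very pessimistic in states that the policy does not visit. It is natural to ask how many features this freedom saves. The error bounds of Petrik (2012) do not tell us. Those based on the Bellman residual require accuracy across the state space. The remaining bound would imply that three features always suffice for a single initial state, and we show in Section 5 that it is false.

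We study the task of moving from a start to a goal in an undirected graph with $n$ vertices. The features may depend on the graph and the discount factor, but not on the start or the goal. Let $k(n,\epsilon)$ be the worst-case number of features with which the DRADP bound is within a factor $1+\epsilon$ of optimal for all such tasks, and put
$$J=\log_2\Bigl(2+\frac{\log n}{\log(1/\epsilon)}\Bigr).$$
We prove that $k(n,\epsilon)\le (J/\epsilon)^{O(J)}$, which is $(\log n)^{O(\log\log\log n)}$ for fixed $\epsilon$. We also prove that, for an absolute constant $\epsilon_0>0$,
$$k(n,\epsilon)=(1/\epsilon)^{\Theta(J)}\qquad\text{whenever}\qquad 1/n\le\epsilon\le\min\{\epsilon_0,J^{-2}\}.$$
The lower bound holds for every way of choosing feature weights. Both defining choices of DRADP are needed for the saving. The requirement rises to $\Omega(n)$ if the initial distribution is spread out, or if the lower bound on the return is replaced by the upper bound of approximate linear programming (ALP; de Farias and Van Roy, 2003).

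The closest positive results that we know concern greedy routing. Kleinberg (2007) embeds every graph in the hyperbolic plane so that greedy moves reach the goal, with no guarantee of a short route. Flury et al. (2009) obtain a logarithmic approximation factor in polylogarithmic dimension. Both serve all starts at once. Representations of this global kind face linear lower bounds at factors close to one, proved by counting sign patterns (Alon et al., 1985; Matoušek, 1996). Gokhale et al. (2026) use the same counting method for reachability embeddings. We avoid this barrier because the weights, though not the features, depend on the start.

The proofs draw on the theory of hopsets (Cohen, 2000; Thorup and Zwick, 2006; Elkin and Neiman, 2016). Lemma 3.1 is closest to the hopsets with small support of Elkin and Shabat (2023), and it uses the count of branching points from Coppersmith and Elkin (2006). We need to bound the overlap at every vertex, so we give a full proof. Our hard graphs are a simplified form of the hierarchy of Abboud et al. (2017). The main new step turns a walk made of few standard paths into one linear function that satisfies the Bellman inequality in every state, at polynomial cost in dimension.

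Section 2 defines the problem. Section 3 finds near-optimal walks with short descriptions, and Section 4 converts them into features. Section 5 proves the lower bounds. Throughout, DRADP is solved exactly with the constraints of all states. We study representation, not sampling or running time.

## 2 Framework and Notation

Let $G$ be a connected undirected graph on a state set $\mathcal S$ of size $n\ge2$. We write $d(x,y)$ for distance and $B(x,r)$ for the closed ball of radius $r$. Fix a discount factor $\gamma\in(0,1)$.

A goal $t$ and an initial distribution $\alpha$ define an MDP. The goal is absorbing with reward $0$. In every other state, an action is a move to a neighbor and has reward $-1$. The cost of $z$ steps is the concave increasing function
$$\omega(z)=\frac{1-\gamma^z}{1-\gamma},$$
so $v^\star(x)=-\omega(d(x,t))$. The return of a policy is $\rho(\pi)$, and the optimal return is $\rho^\star\le0$. In the *pair task* $(s,t)$, the distribution $\alpha$ is concentrated on $s\ne t$.

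A *feature space* is a subspace $\tilde{\mathcal V}\subseteq\mathbb R^{\mathcal S}$ containing the constants. Its basis matrix is $\Phi$, with rows $\phi(x)$. For a deterministic policy $\pi$ with transition matrix $P_\pi$ and rewards $r_\pi$, the DRADP bound is
$$\tilde\rho(\pi)=\frac1{1-\gamma}\min\bigl\{r_\pi^{\mathsf T}u:\ u\ge0,\ \Phi^{\mathsf T}(I-\gamma P_\pi^{\mathsf T})u=(1-\gamma)\Phi^{\mathsf T}\alpha\bigr\}.\tag{1}$$
DRADP returns a maximizer of $\tilde\rho$. Randomized policies do not increase the maximum (Petrik, 2012, Section 3).

We work with costs $f=-v$. The *greedy policy* of $f$ moves to the neighbor with the least value of $f$, with ties broken by a fixed order of the states.

**Definition 2.1.** A function $f$ is a *certificate* for $t$ if $f(t)\ge0$ and every $x\ne t$ has a neighbor $y$ with $f(x)\ge1+\gamma f(y)$.

**Proposition 2.2.** *We have*
$$\max_\pi\tilde\rho(\pi)=-\min\{\alpha^{\mathsf T}f: f\in\tilde{\mathcal V}\text{ is a certificate for }t\}.$$
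*The greedy policy $\pi$ of any such $f$ satisfies $\rho(\pi)\ge\tilde\rho(\pi)\ge-\alpha^{\mathsf T}f$.*

*Proof.* The true occupancy distribution is feasible in (1), so $\tilde\rho\le\rho$. The constant feature forces $\mathbf 1^{\mathsf T}u=1$, so (1) is bounded. By duality,
$$\tilde\rho(\pi)=\max\{\alpha^{\mathsf T}v:v\in\tilde{\mathcal V},\ v\le r_\pi+\gamma P_\pi v\}.$$
The function $v=-f$ satisfies this inequality for some policy exactly when $f$ is a certificate. It then does so for the greedy policy. ∎

**Definition 2.3.** A feature space is *$\epsilon$-sufficient* if $\max_\pi\tilde\rho(\pi)\ge(1+\epsilon)\rho^\star$ for every pair task. The number $k(n,\epsilon)$ is the least dimension of such a space, maximized over $G$ and $\gamma$.

With an $\epsilon$-sufficient space, every DRADP solution has policy loss at most $\epsilon|\rho^\star|$.

We assume $0<\epsilon\le1/2$ and call a quantity *small* if it is at most $(J/\epsilon)^{O(J)}$. All implicit constants are absolute. A fixed polynomial in small quantities is small. So is $\log n$, because $\log_2n\le2^J\log_2(1/\epsilon)$.

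## 3 Short Descriptions of Near-Optimal Walks

This section shows that near-optimal walks can be assembled from a few paths of a fixed collection with little overlap.

A *bundle* is a set of pairwise vertex-disjoint paths, where a single vertex counts as a path. Given a family of bundles, a *piece* is an edge of the graph or a subpath of a path in one of the bundles. We will use one fact repeatedly: by greedily removing single edges, a path of length $z$ can be cut into at most $1+z/\lambda$ subpaths of length at most $\lambda$. The same holds for walks.

**Lemma 3.1.** *There is a small family of bundles such that any two vertices $x,y$ are joined by a walk of length at most $(1+\epsilon)d(x,y)$ made of a small number of pieces.*

*Proof.* Put $n_0=\max\{(18\ln n)^8,1/\epsilon\}$ and $n_j=n_{j-1}^{9/8}$. Let $j^\star$ be the least positive integer with $n_{j^\star}\ge n$. Then $j^\star=O(J)$. Put $\eta=\epsilon/(100j^\star)$. Call a pair $(x,y)$ at finite distance *$j$-local* if $|B(x,2d(x,y))|\le n_j$.

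We prove the following by induction on $j$, for all graphs with at most $n$ vertices and positive edge lengths, connected or not. There are $\chi_j$ bundles such that every $j$-local pair is joined by a walk of length at most $(1+52\eta)^jd(x,y)$ with at most $\beta_j$ pieces, where
$$\chi_0=0,\qquad\beta_0=n_0,\qquad\chi_j=2\chi_{j-1}+2,\qquad\beta_j=O(\beta_{j-1}/\eta).$$
The case $j=j^\star$ gives the lemma. For $j=0$, a shortest path between a local pair has fewer than $n_0$ edges. Now let $j\ge1$.

*Landmarks.* Put $D=18n_{j-1}^{1/8}\ln n$, so that $D^4\le n_{j-1}$. Make each vertex a landmark independently with probability $3\ln n/n_{j-1}$. With positive probability both of the following hold:

- (a) Every ball with more than $n_{j-1}$ vertices contains a landmark.
- (b) Every ball with at most $n_j$ vertices contains at most $D$ landmarks.

Indeed, there are at most $n^2$ balls. A given ball violates (a) with probability at most $n^{-3}$. In (b) the expected count is at most $D/6$, so the Chernoff bound gives a failure probability of at most $2^{-D}\le n^{-12}$.

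*Trunks.* Break ties among shortest paths by an infinitesimal perturbation of the lengths. Subpaths of chosen paths are then chosen, so two chosen paths that meet intersect in a common subpath. Call the chosen path between distinct landmarks $a,a'$ a *trunk anchored at $a$* if $B(a,6d(a,a'))$ contains at most $D$ landmarks.

A *node* is an end of a trunk, or a vertex of degree at least three in the union of the trunks. The nodes split this union into internally disjoint chains. Each chain is a chosen path and so is determined by its two ends. Let $H$ be the graph on the nodes with one edge for each chain, of the same length.

We claim that the ends $a,a'$ of any trunk are $(j-1)$-local in $H$. Let $L=d(a,a')=d_H(a,a')$, and consider all trunks that meet $B(a,2L)$. Let the longest have length $L^\star\ge L$ and anchor $a^\star$. The ends of all these trunks lie within $L^\star+4L+L^\star\le6L^\star$ of $a^\star$. Hence there are at most $D$ ends and at most $D^2/2$ trunks. Each node in $B(a,2L)$ is one of these ends, or an end of the common subpath of two of these trunks. There are thus at most $D+D^4/4\le n_{j-1}$ such nodes. Since $d_H\ge d$, the claim follows.

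*Bundles.* We take:

1. the $\chi_{j-1}$ bundles given by induction for the graph itself;
2. the $\chi_{j-1}$ bundles given by induction for $H$, with edges expanded into chains;
3. the bundle of all chain interiors;
4. the bundle of heavy paths (Sleator and Tarjan, 1983) of a shortest-path forest rooted at the landmarks.

By items 2 and 3, a piece of $H$ expands into at most three pieces. By item 4, a vertex reaches a nearest landmark along a shortest path of $O(\log n)$ pieces.

*Walks.* Let $(x,y)$ be $j$-local with $d=d(x,y)>0$. Cut a shortest path into at most 13 sections of length at most $d/12$. Call a vertex *close* if it is within $\eta d$ of a landmark.

In each section that has a close vertex, let $u,u'$ be the first and last ones, with nearest landmarks $a,a'$. Then $d(a,a')\le d/12+2\eta d$, and therefore
$$B(a,6d(a,a'))\subseteq B\bigl(x,(3/2+13\eta)d\bigr)\subseteq B(x,2d).$$
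By (b), either $a=a'$ or they are the ends of a trunk. Replace the subpath from $u$ to $u'$ by the detour through $a$ and $a'$. Each detour adds at most $4\eta d$, for a total of at most $52\eta d$.

The rest of the path consists of $O(1)$ edges and at most 26 subpaths without close vertices. Cut the latter into $O(1/\eta)$ subpaths of length at most $\eta d/2$. By (a), the ends of each are $(j-1)$-local. Replace these subpaths using the induction hypothesis for the graph, and replace the trunks using the hypothesis for $H$. The length grows by a factor of at most $(1+52\eta)^{j-1}$. The number of pieces is $O(\beta_{j-1}/\eta+\log n)=O(\beta_{j-1}/\eta)$. ∎

**Corollary 3.2.** *There are small numbers $\chi,\beta$ and a family of $\chi$ bundles with the following property. Any $s,t$ are joined by a walk of length at most $(1+\epsilon)d(s,t)$ whose vertex sequence splits into at most $\beta$ consecutive blocks, each a whole path of a bundle in one of its two directions.*

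*Proof.* Add the bundle of all single vertices. For each bundle and each $i\le\log_2n$, add the bundle obtained by cutting its paths into consecutive segments of $2^i$ vertices. In the walk of Lemma 3.1, drop the repeated first vertex of every piece after the first. Each piece then splits into $O(\log n)$ of the added paths. ∎

Different blocks may come close to one another many times. We separate them with the following partition.

**Proposition 3.3** (Filtser, 2020, Theorem 4). *There is an absolute constant $c$ such that, for every $\Delta>0$, the states can be partitioned into cells with two properties. Each cell induces a connected subgraph of diameter at most $\Delta$. Each ball of radius $\Delta/(c\log n)$ meets at most $c\log n$ cells.*

In particular, a walk of length $\Lambda$ meets at most
$$c\log n\,\bigl(1+c\Lambda\log n/\Delta\bigr)\tag{2}$$
cells.

Given a partition, a *run* of a path is obtained in three steps. First orient the path. Then, optionally, pick a cell that it meets and delete everything up to and including its last vertex in that cell. Finally, pick a cell that the remainder meets and delete everything from its first vertex in that cell onward. A path that meets at most $N$ cells has at most $2N(N+1)$ runs.

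**Lemma 3.4.** *Let $x_0,\dots,x_\Lambda$ be a walk with at most $\beta$ blocks. There are $m\le\beta$, cells $C_0,\dots,C_m$, and indices*
$$0=a_0\le b_0<a_1\le b_1<\dots<a_m\le b_m=\Lambda$$
*such that:*

1. *$x_{a_i},x_{b_i}\in C_i$ for each $i$;*
2. *each $Q_i=(x_{b_{i-1}+1},\dots,x_{a_i-1})$ is a possibly empty run of a block;*
3. *no cell meets two of $C_0,\dots,C_m,Q_1,\dots,Q_m$.*

*Proof.* Given $a_i$, let $C_i$ be the cell of $x_{a_i}$, and let $b_i$ be the index of the last visit to $C_i$. Stop when this index is $\Lambda$.

Given $b_{i-1}<\Lambda$, let $z_i$ be the last index of the block containing index $b_{i-1}+1$. Let $a_i$ be the first index after $b_{i-1}$ whose cell is visited at some index at least $z_i$. Then $a_i\le z_i\le b_i$. Each round therefore uses a later block, and $m\le\beta$.

The sequence $Q_i$ starts either at the beginning of its block or just after the block's last vertex in $C_{i-1}$. It stops just before the next vertex in $C_i$, which lies in the same block. So it is a run.

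Finally, the last visit to $C_i$ is at $b_i$, while the last visit to any cell meeting $Q_i$ is strictly between $b_{i-1}$ and $z_i\le b_i$. This proves the third property. ∎

## 4 Feature Construction

This section proves the upper bound. We build a certificate on a corridor around a near-optimal walk and then extend it to all states. The next lemma performs the extension. It selects cells with squared polynomials, as in the construction of neighborly polytopes (Gale, 1963).

**Lemma 4.1.** *Fix a partition into cells, a feature space $\mathcal W$, and an integer $N$. There is a feature space $\mathcal V$ of dimension at most $4(2N+1)\dim\mathcal W$ with the following property.*

*Let $Z\subseteq\mathcal S$ meet at most $N$ cells, and let $f$ be a certificate for $t\in Z$ in the subgraph induced by $Z$. Suppose that for each cell $C$ meeting $Z$ there are $f_C,h_C\in\mathcal W$ such that*

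1. *$f_C=f$ on $Z\cap C$;*
2. *$h_C\ge0$ on $\mathcal S$, and the zero set of $h_C$ in $C$ is $Z\cap C$.*

*Then $f$ extends to a certificate for $t$ on $G$ that belongs to $\mathcal V$.*

*Proof.* Give the cells distinct numbers $\iota_C$, and let $\iota(x)$ be the number of the cell of $x$. Let $\mathcal W'$ be spanned by the products $\iota^jw$ with $0\le j\le2N$ and $w\in\mathcal W$.

Let $L_C$ be the Lagrange basis polynomials for the numbers of the cells that meet $Z$. With sums and products over these cells, define
$$f_0=\sum_CL_C(\iota)f_C,\qquad h=\sum_CL_C(\iota)^2h_C+\prod_C(\iota-\iota_C)^2 .$$
Both functions lie in $\mathcal W'$. The function $f_0$ agrees with $f$ on $Z$. The function $h$ is nonnegative and vanishes exactly on $Z$.

Fix one such $h$ for each of the finitely many possible sets $Z$. Choose $M>1$ so that all of them satisfy $h(y)\le Mh(x)$ for all $y$ and all $x$ with $h(x)>0$. Apply Lemma A.2 with this $M$ to a spanning tree of $G$. It gives a space $\Psi$ of dimension at most three and positive functions $\psi_t\in\Psi$. Let $\mathcal V$ be spanned by $\mathcal W'$ and its products with $\Psi$.

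For $K>0$, consider
$$F=f_0+Kh\psi_t\in\mathcal V.$$
It equals $f$ on $Z$, so the certificate conditions hold there. For $x\notin Z$, let $y$ be the next vertex on the tree path to $t$. Then
$$\gamma h(y)\psi_t(y)\le Mh(x)\psi_t(y)<h(x)\psi_t(x).$$
Hence $F(x)\ge1+\gamma F(y)$ for all such $x$ once $K$ is large enough. ∎

With singleton cells and $\mathcal W$ the constants, Lemma 4.1 already makes DRADP exact with $O(\operatorname{diam}G)$ features. The main theorem removes the dependence on the diameter.

**Theorem 4.2.** *For every connected graph on $n$ vertices, every $\gamma\in(0,1)$, and every $\epsilon\in(0,1/2]$, there is an $\epsilon$-sufficient feature space of dimension $(J/\epsilon)^{O(J)}$.*

*Proof.* It is enough to construct a $2\epsilon$-sufficient space, since halving $\epsilon$ does not increase $J$. Take the bundles of Corollary 3.2. Let $N$ be the value of (2) at $\Lambda/\Delta=24(\beta+1)/\epsilon^2$, rounded up. Then $N$ is small.

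*The features.* For each integer $0\le j\le\log_2n$, take the partition of Proposition 3.3 with
$$\Delta=\frac{\epsilon2^j}{6(\beta+1)}.$$
For each bundle and each $i\le2N(N+1)$, form a *run bundle* from the $i$-th nonempty runs of its paths that meet at most $N$ cells. Number the paths of each run bundle by distinct positive integers. Let $\lambda(x)$ be the number of the path containing $x$, and let $\kappa(x)$ be the position of $x$ along it. Set both to zero if there is no such path.

Let $\mathcal W$ be spanned by:

- the constant function;
- the functions $\lambda,\lambda^2,\gamma^{\kappa},\gamma^{-\kappa}$ of every run bundle;
- $O(\log^3n)$ functions whose restrictions to each cell span the space of Lemma A.1 for a breadth-first tree of that cell.

Apply Lemma 4.1 to $\mathcal W$, and let $\tilde{\mathcal V}$ be the sum of the resulting spaces over $j$. Its dimension is $O\bigl(N(\chi N^2+\log^3n)\log n\bigr)$, which is small.

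*The certificate.* Fix a pair task and put $d=d(s,t)$. If $\gamma^d\le\epsilon$, the constant $1/(1-\gamma)$ is a certificate, with value $\omega(d)/(1-\gamma^d)\le(1+2\epsilon)\omega(d)$. We may therefore assume $\gamma^d>\epsilon$, which gives $\omega(d)\ge\epsilon d$.

Use the partition with $2^j\le\omega(d)<2^{j+1}$. The walk $x_0,\dots,x_\Lambda$ of Corollary 3.2 has $\Lambda\le2d$, and $\Delta\ge\epsilon^2d/(12(\beta+1))$. By (2), the walk meets at most $N$ cells. Apply Lemma 3.4 and put
$$Z=C_0\cup Q_1\cup C_1\cup\dots\cup Q_m\cup C_m .$$
Every nonempty $Q_i$ is a path of a run bundle.

Define $f$ on $Z$ backwards from $f(t)=0$ by
$$\begin{aligned}f(x)&=f(x_{b_i})+g_{x_{b_i}}(x)&&\text{for }x\in C_i,\\ f(x_l)&=1+\gamma f(x_{l+1})&&\text{for }b_{i-1}\le l<a_i,\end{aligned}$$
where $g$ is given by Lemma A.1 for the tree of $C_i$. The parts of $Z$ are disjoint, so $f$ is well defined.

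The function $f$ is nonnegative. Every $x\in C_i$ other than $x_{b_i}$ has a neighbor $y\in C_i$ with $f(x)\ge1+f(y)\ge1+\gamma f(y)$. The second line covers the remaining states other than $t$. So $f$ is a certificate on $Z$.

We next check the hypotheses of Lemma 4.1. On a cell $C_i$, the function $f$ is a restriction of an element of $\mathcal W$, and we take $h_{C_i}=0$. Any other cell meeting $Z$ meets exactly one $Q_i$. On $Q_i$, the function $f-1/(1-\gamma)$ is a multiple of $\gamma^\kappa$ or $\gamma^{-\kappa}$. For this cell we take $h_C=(\lambda-\lambda(Q_i))^2$. Thus $f$ extends to a certificate in $\tilde{\mathcal V}$.

*The value.* Each cell tree has diameter at most $2\Delta$, so $g\le6\Delta$. Since $\omega(z+1)=1+\gamma\omega(z)$, downward induction on $i$ gives
$$f(x_{a_i})\le\omega(\Lambda-a_i)+6\Delta(m+1-i).$$
By concavity of $\omega$,
$$f(s)\le\omega((1+\epsilon)d)+\epsilon2^j\le(1+2\epsilon)\omega(d).$$
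Proposition 2.2 completes the proof. ∎

The certificate makes no attempt to approximate $-v^\star$ outside the corridor. Its values there, and the entries of the features built from $\Psi$, can be exponentially large. The lower bounds below allow arbitrary real features, so unlimited precision alone does not account for the saving.

## 5 Lower Bounds

This section shows that Theorem 4.2 is nearly optimal, and that it fails for spread-out initial distributions and for ALP. Both proofs hide bits in the graph and recover them by comparing values.

We use Warren's (1968) theorem in the form given by Goldberg and Jerrum (1995). If $m\ge\nu$, then $m$ real polynomials of degree at most two in $\nu$ variables attain at most $(16em/\nu)^\nu$ sign vectors in $\{-,0,+\}^m$.

**Lemma 5.1.** *Fix $m$ polynomials of degree at most two in $\nu$ variables, and a rule that decodes each attained sign vector into a string in $\{0,1\}^m$. If every string is within Hamming distance $m/8$ of a decoded string, then $\nu>m/25$.*

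*Proof.* A Hamming ball of radius $m/8$ has at most $2^{0.55m}$ elements, so at least $2^{0.45m}$ sign vectors are attained. If $\nu\le m/25$, there are at most $(400e)^{m/25}<2^{0.41m}$. ∎

**Theorem 5.2.** *Let $\ell\ge2$ and $j\ge1$ be integers. Suppose that $n\ge\ell^{32^j}$, $\gamma\ge1-1/n$, and $\epsilon\le1/(128j\ell)$. There is a connected graph on $n$ vertices with the following property. If a feature space contains, for every pair task, a function whose greedy policy has return at least $(1+\epsilon)\rho^\star$, then its dimension exceeds $\ell^j/75$.*

*Proof.* We define gadgets of levels $0,\dots,j$. A gadget of level $i$ has $p_i$ numbered *routes*. Its vertices have heights in $\{0,\dots,\Lambda_i\}$, every edge joins consecutive heights, and every route climbs from height $0$ to height $\Lambda_i$.

*Level zero.* Put $D=2\ell^j$. The gadget is a complete bipartite graph with $D$ lower and $D$ upper vertices. Its routes are its edges, which we call *critical*. Thus $p_0=D^2$ and $\Lambda_0=1$.

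Group the upper vertices into pairs. For each lower vertex $x$ and each pair $\{y,y'\}$, reserve two route numbers. A *hidden bit* decides which number goes to $xy$ and which to $xy'$.

*Level $i$.* Put $p=p_{i-1}$ and $\mu=\ell p^2$. Take one gadget of level $i-1$, with its own hidden bits, for each $(r,w)\in\{0,\dots,\ell-1\}\times\mathbb Z_\mu^2$. For each $w\in\mathbb Z_\mu^2$ and $a\in\{1,\dots,p\}$, create a route that follows route $a$ in each of the gadgets
$$\bigl(r,\ w+r(a,a^2)\bigr),\qquad r=0,\dots,\ell-1.$$
Consecutive subroutes are joined by new paths of $\ell^i$ edges, called *links*, which carry the label $a$. The new routes are numbered by a fixed enumeration of the pairs $(w,a)$.

Each subroute is used by exactly one route, and each route has $\ell^i$ critical edges. Moreover,
$$p_i=\ell^2p_{i-1}^5\le p_{i-1}^6,\qquad\Lambda_i=\ell\Lambda_{i-1}+(\ell-1)\ell^i=\ell^i\bigl(1+i(\ell-1)\bigr)\le i\ell^{i+1}.$$

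*Detours are costly.* Consider a simple path in a gadget from the start to the end of a route $R$. Suppose that $u$ of the critical edges of $R$ are not traversed upward. We claim that the path has at least $u$ downward steps, and hence length at least $\Lambda_i+2u$.

This is clear at level zero. At level $i$, a path that descends one of the new links has at least $\ell^i\ge u$ downward steps. Otherwise it climbs exactly $\ell-1$ new links, whose labels satisfy
$$\sum_r(a_r,a_r^2)\equiv(\ell-1)(a,a^2)\pmod\mu,$$
where $a$ is the label of $R$. Both sides have coordinates in $[0,\mu)$, so they are equal. It follows that $\sum_r(a_r-a)^2=0$. The path thus uses the links of $R$, and the claim follows by induction within each subgadget.

*The graph.* Every vertex lies on a route, and $\Lambda_j+1\le p_0\le\ell^{4j}$. So the gadget of level $j$ has at most
$$p_j(\Lambda_j+1)\le\ell^{4j(6^j+1)}\le\ell^{32^j}$$
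vertices. Join its components by bridges and add pendant vertices to obtain a connected graph on $n$ vertices. This creates no new simple path between the ends of a route.

*Decoding.* Suppose that a space of dimension at most $k$ has the stated property for every choice of the hidden bits. For each route $R$ of level $j$, let $\theta_R\in\mathbb R^k$ be the weights for the pair task given by its ends.

For $0\le z\le n$ we have
$$\omega(\Lambda_j+z)-\omega(\Lambda_j)\ge z\gamma^{2n}\ge z/16 .$$
The loss of the greedy policy is at most $\epsilon\Lambda_j<n/16$. The policy therefore reaches the goal with at most $16\epsilon\Lambda_j\le\ell^j/8$ extra steps. Its path is simple because the policy is deterministic and stationary. By the claim, it climbs all but at most $\ell^j/16$ critical edges of $R$.

There are $m=p_j\ell^j/2$ hidden bits. For the bit belonging to $x$ and $\{y,y'\}$, let $R$ be the route of level $j$ that uses the first of its two numbers. The number of $R$ does not depend on any hidden bit. If the greedy policy climbs this critical edge of $R$, then the sign of
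$$(\phi(y)-\phi(y'))^{\mathsf T}\theta_R,$$
together with the tie rule, reveals the bit. This decoding makes at most $p_j\ell^j/16=m/8$ errors.

The variables of these polynomials are the weights of the $p_j$ routes and the features of the upper vertices of the level-zero gadgets. There are $p_j\ell^j/D=p_j/2$ such vertices. Lemma 5.1 gives $3kp_j/2>m/25$, that is, $k>\ell^j/75$. ∎

**Corollary 5.3.** *There is an absolute constant $\epsilon_0>0$ such that $k(n,\epsilon)=(1/\epsilon)^{\Theta(J)}$ whenever $1/n\le\epsilon\le\min\{\epsilon_0,J^{-2}\}$.*

*Proof.* The upper bound follows from Theorem 4.2 and $J\le\epsilon^{-1/2}$. For the lower bound, put
$$L=\frac{\log n}{\log(1/\epsilon)}\ge1,\qquad\ell=\lfloor\epsilon^{-1/32}\rfloor,\qquad j=1+\lfloor\log_{32}L\rfloor .$$
Then $\ell^{32^j}\le\epsilon^{-L}=n$ and $J/7\le j\le J$. For small enough $\epsilon_0$ we also have $\ell\ge2$ and $128j\ell\epsilon\le128\epsilon^{15/32}\le1$. By Proposition 2.2, an $\epsilon$-sufficient space has the property in Theorem 5.2. Its dimension thus exceeds $\ell^j/75=(1/\epsilon)^{\Omega(J)}$. ∎

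For example, accuracy $\epsilon=1/\log n$ takes $(\log n)^{\Theta(\log\log n)}$ features, and exact optimality takes $n^{\Omega(1)}$.

Theorem 5.2 also refutes the second error bound in Section 4 of Petrik (2012). That bound states that the DRADP loss is at most
$$\min\{\|v-v^\star\|_{1,\alpha}:v\in\tilde{\mathcal V},\ v\le v^\star\}.$$
Number the states, and let $\tilde{\mathcal V}$ consist of the quadratic polynomials in this number. For a pair task and large $K$, the function $v(x)=v^\star(s)-K(x-s)^2$ makes the bound zero. Three features would then suffice in every graph. The proof of the bound treats $v\le v^\star$ as equivalent to $v\le r_{\pi^\star}+\gamma P_{\pi^\star}v$, but only the second inequality implies the first.

We turn to the comparison with other objectives. Let $\bar\rho\ge\rho^\star$ be the ALP bound, the minimum of $\alpha^{\mathsf T}v$ over all $v\in\tilde{\mathcal V}$ with $v\ge r_\pi+\gamma P_\pi v$ for every $\pi$. The following proposition adapts the arguments of Alon et al. (1985) and Matoušek (1996).

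**Proposition 5.4.** *For every $q\ge1$ and $\gamma\in(0,1)$, there are a connected graph on $5q$ vertices and a distribution $\alpha_0$, uniform on $q$ of them, such that each of the following forces $\dim\tilde{\mathcal V}>q/50$:*

1. *For every goal, some $f\in\tilde{\mathcal V}$ has a greedy policy whose return from $\alpha_0$ is at least $(1+\gamma^2/8)\rho^\star$.*
2. *For every pair task, $\bar\rho<\rho^\star/(1+\gamma^2)$.*

*Proof.* For $\xi\in\{0,1\}^{q\times q}$, take vertices $s_i,y_i^0,y_i^1,t_j,t_j'$ with $1\le i,j\le q$. Join $s_i$ to $y_i^0$ and $y_i^1$. Join $t_j$ to $y_i^{\xi_{ij}}$, and $t_j'$ to $y_i^{1-\xi_{ij}}$, for every $i$. The graph is connected and bipartite. Let $\alpha_0$ be uniform on the $s_i$.

Given a function $f_j$ for the goal $t_j$, decode $\xi_{ij}$ as the superscript of whichever of $y_i^0,y_i^1$ has the smaller value, using the tie rule.

In the first case, the optimal cost from $s_i$ is $\omega(2)$. A wrong first move makes the cost at least $\omega(4)=(1+\gamma^2)\omega(2)$. So at most an eighth of the bits are decoded wrongly.

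In the second case, let $-f_j$ solve the ALP for the task $(t_j',t_j)$, whose distance is four. Then $f_j(t_j')>1+\gamma$. Feasibility gives $f_j(t_j)\le0$ and $f_j(x)\le1+\gamma f_j(y)$ for all adjacent $x,y$ with $x\ne t_j$. Hence $f_j(y_i^{\xi_{ij}})\le1<f_j(y_i^{1-\xi_{ij}})$, and every bit is decoded correctly.

Suppose that for every $\xi$ one of the two cases holds in dimension at most $k$. Apply Lemma 5.1 with the differences $\phi(y_i^0)-\phi(y_i^1)$ and the weights of the $f_j$ as variables. It gives $2qk>q^2/25$. ∎

In this graph, any $v$ with $\|v-v^\star\|_\infty<\gamma/2$ gives the right move at every $s_i$, so it too reveals all the bits. Uniform approximation of the optimal value functions therefore also takes $\Omega(n)$ features.

## 6 Conclusion

For navigation in undirected graphs, maximizing a lower bound from one initial state reduces the number of task-independent features from linear to quasi-polylogarithmic in the number of states. In the range of Corollary 5.3, no method that returns greedy policies improves on this worst-case count by more than a constant factor in the exponent.

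Several questions remain. Our bounds do not match for constant $\epsilon$. We do not know whether Theorem 4.2 holds with polynomially bounded features and weights. We also do not know the right count for initial distributions supported on an intermediate number of states.

## A Basic Properties of Functions on Trees

**Lemma A.1.** *Every tree with at most $n$ vertices has a function space of dimension $O(\log^3n)$ that contains, for each vertex $e$, a function $g_e$ with the following properties. We have $g_e(e)=0$, and $1\le g_e(x)-g_e(y)\le3$ whenever $y$ is the next vertex on the path from $x$ to $e$.*

*Proof.* Root the tree and number it in depth-first order. The subtree of $y$ is an interval $I_y$, which is a disjoint union of $O(\log n)$ dyadic intervals. Each vertex $e$ lies in $O(\log n)$ dyadic intervals. Thus $\mathbf 1[e\in I_y]$ is the inner product of two vectors of squared norm $O(\log n)$, one depending on $y$ and one on $e$.

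The Johnson–Lindenstrauss (1984) lemma, with distortion of order $1/\log n$, gives vectors $u_y,w_e$ of dimension $O(\log^3n)$ such that $|u_y^{\mathsf T}w_e-\mathbf 1[e\in I_y]|\le1/4$. Define
$$g_e(x)=c_e+\sum_y\bigl(2-4u_y^{\mathsf T}w_e\bigr),$$
where $y$ ranges over the non-root vertices on the path from the root to $x$, and $c_e$ makes $g_e(e)=0$.

The increment from the parent of $y$ to $y$ lies in $[-3,-1]$ if $e\in I_y$, and in $[1,3]$ otherwise. All the $g_e$ lie in the span of the constant, the depth, and the coordinates of $x\mapsto\sum_yu_y$. ∎

The last lemma is a version of Kleinberg's (2007) hyperbolic embedding, written in the upper half-plane.

**Lemma A.2.** *For every finite tree and $M>1$, there is a space $\Psi$ of dimension at most three that contains, for each vertex $t$, a positive function $\psi_t$ with $\psi_t(x)>M\psi_t(y)$ whenever $y$ is the next vertex on the path from $x$ to $t$.*

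*Proof.* Root the tree. For $\tau>0$, put $z_x=\tau^{\operatorname{depth}(x)}$. Put $a_x=0$ at the root, and $a_x=a_y+iz_y$ when $x$ is the $i$-th child of $y$. The function
$$\psi_t(x)=\frac{(a_x-a_t)^2+z_x^2+z_t^2}{z_xz_t}$$
lies in the span of $(a_x^2+z_x^2)/z_x$, $a_x/z_x$, and $1/z_x$.

Let the lowest common ancestor of $x$ and $t$ have depth $m$, and let $\tau\to0$. Each term of the numerator is $O(\tau^{2m})$. If $x$ or $t$ is this ancestor, then $z_x^2+z_t^2\ge\tau^{2m}$. Otherwise $a_x-a_t=(i-i')\tau^m+O(\tau^{m+1})$ with $i\ne i'$. In both cases the numerator is $\Theta(\tau^{2m})$.

Hence $\psi_t(x)=\Theta(\tau^{-d_T(x,t)})$, where $d_T$ is the tree distance and the constants depend only on the tree. Any small enough $\tau$ has the required property. ∎
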